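\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BG}{\mathcal{B}_{\mathcal{G}}}
\newcommand{\BK}{\mathcal{B}_{K_n}}
\DeclareMathOperator{\rk}{\mathbf{rk}}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A Short Proof of the Rank Condition for Infinitesimal Rigidity of Non-Collinear $SE(2)$ Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the rank condition of Zelazo, Franchi and Robuffo Giordano for planar robots that measure bearings in their own body frames. For $n$ agents at distinct positions, not all on one line, the condition says that a framework has the same infinitesimal motions as the complete directed graph exactly when its directed bearing rigidity matrix has rank $3n-4$. We prove this in a few lines from the definitions, using no result from parallel or distance rigidity. The key observation is that, once two agents of the complete framework are held still, the line along which any other agent moves must contain every agent at rest. The same argument covers $n=2$. It also shows that for $n\geq 3$ distinct collinear positions the correct rank is $2n-2$, so the non-collinearity assumption, absent from the original statement, cannot be dropped.
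\end{abstract}

\section{Introduction}

A robot with a camera can tell in which direction it sees a teammate, but only relative to its own heading. A team without compasses or satellite positioning must recover its shape from such measurements, and needs to know whether it has enough of them. Rigidity theory answers this kind of question, to first order, by the rank of a matrix. Such tests exist for distance measurements \cite{AR} and, under the name of \emph{parallel rigidity}, for directions expressed in a common frame \cite{Eren,ZZ16}.

Zelazo, Franchi and Robuffo Giordano \cite{ZFR} introduced the corresponding theory for bearings expressed in body frames. They call a framework in $SE(2)$ \emph{infinitesimally rigid} when its sensing graph allows only those infinitesimal motions that the complete directed graph allows. Their main theorem \cite[Thm.~III.6]{ZFR} equates this property, for $n$ agents, with the \emph{directed bearing rigidity matrix} having rank $3n-4$.\footnote{The value $2|\mc{V}|-4$ in the abstract of the arXiv version of \cite{ZFR} is a misprint for the value $3|\mc{V}|-4$ in the theorem.} For the definition to make sense the positions must be distinct, and for the theorem to hold with $n\geq3$ they must not all be collinear. The substance of the theorem is that the complete graph then has only a four-dimensional space of motions.

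\subsection*{Related Work and Contribution}

The argument in \cite{ZFR} splits the matrix into a parallel rigidity block and an attitude block. It studies the intersection of their images, the coordinated rotation subspace, and reaches the theorem through three propositions and a corollary. It also needs the parallel rigidity matrix of the complete graph to have rank $2n-3$. This fact is not proved there, and it fails for three or more collinear points.

The closest later treatment is that of Michieletto, Cenedese and Zelazo \cite{MCZ}, who keep the definition by the complete graph and handle several state spaces, including $SE(2)$. They assume distinct, non-collinear positions, devote an appendix theorem to the common-frame motions of the complete graph, and discuss collinear formations separately. The need for the hypothesis is therefore known.

The motions of the complete graph can also be obtained from distance rigidity. One may use the planar equivalence of parallel and distance rigidity \cite[Thm.~8]{ZZ16}, or a result on angle frameworks proved with equilibrium stresses \cite[Cor.~2.15]{Dewar}. Both routes then require the infinitesimal rigidity of complete bar-and-joint frameworks. Other works \cite{ZZ19,Presenza} \emph{define} infinitesimal rigidity by asking that every motion be an infinitesimal similarity. The rank test is then immediate, but the theorem of \cite{ZFR} becomes the further assertion that the two definitions agree.

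The contribution of this note is a direct proof for distinct positions that are not all collinear, or for $n=2$. We write each row of the matrix with a complex difference quotient, subtract a similarity to bring two agents to rest, and observe that any remaining motion forces all agents onto one line. There is no block decomposition, no induction, no choice of a base triangle and no appeal to another rigidity theorem. The same observation gives the exact rank condition for collinear positions.

The ingredients have precedents. Complex coordinates are a familiar way to describe similar planar formations \cite{Lin}, and pinning two vertices is a standard device (see \cite[Rem.~2.9]{Dewar}). The use of two opposite edges to equate angular velocities underlies the discussion of $K_2$ in \cite[Prop.~III.10]{ZFR}. Our geometric step is a variant of the classical fact that a dilatation is determined by the images of two points \cite[Ch.~II]{Artin}. The usual proof of that fact first treats points off the line through the two, and then uses an auxiliary point to treat points on the line. Following the line of motion of each point makes the second stage unnecessary.

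Section~\ref{sec:frameworks} recalls the definitions, and \S\ref{sec:rigidity} contains the whole proof. Collinear frameworks are settled in \S\ref{sec:collinear}, and \S\ref{sec:conclusion} concludes.

\subsection*{Preliminaries and Notations}

We identify the plane with $\CC$ and the circle $\mc{S}^1$ with $\RR/2\pi\mathbb{Z}$. The imaginary part of $b\in\CC$ is $\im b$. The rank and null-space of a linear map $A$ are written $\rk[A]$ and $\mc{N}[A]$. All ranks and dimensions are taken over $\RR$.

A directed graph $\mc{G}=(\mc{V},\mc{E})$ has vertex set $\mc{V}=\{1,\ldots,n\}$, with $n\geq 2$, and its edges are ordered pairs of distinct vertices. In the complete directed graph $K_n$, every such pair is an edge.

\section{Frameworks in $SE(2)$}\label{sec:frameworks}

The following notions are those of \cite{ZFR}, written in complex coordinates.

\begin{definition}[$SE(2)$ Framework]
An \emph{$SE(2)$ framework} $(\mc{G},z,\psi)$ consists of a directed graph $\mc{G}$, pairwise distinct positions $z_1,\ldots,z_n\in\CC$, and attitudes $\psi_1,\ldots,\psi_n\in\mc{S}^1$.
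\end{definition}

An edge $(j,k)$ means that agent $j$ measures the bearing of agent $k$ in its own frame,
\[
\beta_{jk}=\arg(z_k-z_j)-\psi_j .
\]
The positions are required to be distinct so that all bearings of $K_n$ exist. The \emph{directed bearing rigidity matrix} $\BG\in\RR^{|\mc{E}|\times 3n}$ is the Jacobian of $(\beta_{jk})_{(j,k)\in\mc{E}}$ with respect to the positions and attitudes. It acts on pairs $(w,\omega)\in\CC^n\times\RR^n$ of linear and angular velocities. The elements of $\mc{N}[\BG]$ are the \emph{infinitesimal motions} of the framework.

\begin{definition}[Infinitesimal Rigidity]\label{def:rigid}
The framework $(\mc{G},z,\psi)$ is \emph{infinitesimally rigid} if $\mc{N}[\BG]=\mc{N}[\BK]$, where both matrices are evaluated at $(z,\psi)$.
\end{definition}

\begin{definition}[Trivial Motions]
The space $\mc{T}$ of \emph{trivial motions} consists of the pairs $(w,\omega)$ given by
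\begin{equation}\label{eq:trivial}
w_k=a+bz_k,\qquad \omega_k=\im b\qquad (k\in\mc{V})
\end{equation}
for some $a,b\in\CC$.
\end{definition}

The parameter $a$ gives the translations, and the real part of $b$ gives the dilations. The imaginary part of $b$ gives the \emph{coordinated rotations}, in which the formation and every body frame turn at the same rate.

\section{Infinitesimal Rigidity in $SE(2)$}\label{sec:rigidity}

We can now state the rank condition.

\begin{thm}\label{thm:main}
Let $(\mc{G},z,\psi)$ be an $SE(2)$ framework whose positions are not all collinear, or for which $n=2$. The framework is infinitesimally rigid if and only if
\[
\rk[\BG]=3n-4 .
\]
In that case its infinitesimal motions are exactly the trivial motions.
\end{thm}

To prepare for the proof, we write out the rows of $\BG$. Locally $\arg=\im\log$, so differentiating $\beta_{jk}$ shows that $(w,\omega)\in\mc{N}[\BG]$ if and only if
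\begin{equation}\label{eq:row}
\im\frac{w_k-w_j}{z_k-z_j}=\omega_j
\qquad\text{for all }(j,k)\in\mc{E}.
\end{equation}
Call $(w,\omega)\in\mc{N}[\BK]$ a \emph{pinned motion} if $w_1=w_2=0$, and let $L$ be the line through $z_1$ and $z_2$. The next statement holds for any distinct positions.

\begin{prop}\label{prop:pinned}
In a pinned motion, $\omega=0$ and every nonzero $w_k$ is parallel to $L$. If $w\neq0$, then all the positions lie on $L$.
\end{prop}

\begin{proof}
The quotient in \eqref{eq:row} is symmetric in $j$ and $k$, so all the $\omega_j$ are equal. The edge $(1,2)$ shows that their common value is $0$.

Say that agent $k$ \emph{moves} if $w_k\neq0$, and \emph{rests} otherwise. If $k$ moves and $j$ rests, then $w_k/(z_k-z_j)$ is a nonzero real number by \eqref{eq:row}. Hence the line $z_k+\RR w_k$ contains every resting agent. Agents $1$ and $2$ rest, so this line is $L$. Thus every moving agent lies on $L$ and moves along it, and if any agent moves, the resting agents lie on $L$ too.
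\end{proof}

The theorem follows by counting dimensions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a trivial motion every quotient in \eqref{eq:row} equals $b$, so $\mc{T}\subseteq\mc{N}[\BK]$. Since $z_1\neq z_2$, each pair $(w_1,w_2)\in\CC^2$ arises from exactly one choice of $(a,b)$ in \eqref{eq:trivial}. Therefore $\dim\mc{T}=4$ and
\begin{equation}\label{eq:split}
\mc{N}[\BK]=\mc{T}\oplus\{\text{pinned motions}\}.
\end{equation}
If the positions are not all collinear, or if $n=2$, the only pinned motion is zero by Proposition~\ref{prop:pinned}. Thus $\mc{N}[\BK]=\mc{T}$.

Every row of $\BG$ is a row of $\BK$, so $\mc{N}[\BG]\supseteq\mc{N}[\BK]$. Equality holds if and only if $\dim\mc{N}[\BG]=4$, that is, if and only if $\rk[\BG]=3n-4$.
\end{proof}

\section{Collinear Frameworks}\label{sec:collinear}

The statement in \cite{ZFR} carries no hypothesis on the positions. We now determine what happens in the cases that Theorem~\ref{thm:main} leaves out.

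\begin{prop}\label{prop:collinear}
Let $(\mc{G},z,\psi)$ be an $SE(2)$ framework whose positions all lie on one line. Then $\rk[\BG]\leq 2n-2$, with equality if and only if the framework is infinitesimally rigid.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:pinned}, a pinned motion has $\omega=0$, $w_1=w_2=0$ and $w_k\in\RR(z_2-z_1)$ for $k\geq3$. Conversely, any such velocities make every quotient in \eqref{eq:row} real, and so form a pinned motion. The pinned motions therefore have dimension $n-2$. The derivation of \eqref{eq:split} and of $\dim\mc{T}=4$ did not use non-collinearity, so $\dim\mc{N}[\BK]=n+2$. The claim follows from $\mc{N}[\BG]\supseteq\mc{N}[\BK]$ and $3n-(n+2)=2n-2$.
\end{proof}

For example, place $K_3$ at the points $0,1,2$ of the real axis. This framework is infinitesimally rigid by Definition~\ref{def:rigid}. However, the third agent can slide along the axis without changing any bearing, and the rank is $4$ whereas $3n-4=5$.

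\begin{rem}
For $n\geq3$ we have $2n-2<3n-4$, so a collinear framework never has rank $3n-4$. Hence rank $3n-4$ implies infinitesimal rigidity for every $SE(2)$ framework. The converse fails for $K_n$ at every collinear placement with $n\geq3$. Theorem~\ref{thm:main} thus covers exactly those placements at which the statement of \cite{ZFR} holds for all graphs.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The rank condition for $SE(2)$ frameworks rests on the symmetry of a difference quotient and on the fact that two points determine a line. For $n\geq2$ agents at distinct positions, infinitesimal rigidity is equivalent to rank $3n-4$ when the positions are not all collinear, and to rank $2n-2$ when they are. No genericity is required. In particular, the first condition applies even when all agents but one lie on a line.

\end{document}
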